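# The critical batch size of variance-reduced temporal difference learning

Claude

*Autonomous unpublished manuscript*

## Annotation

Variance-reduced temporal difference learning (VRTD) starts every epoch by estimating a control variable from $N$ fresh transitions. Existing guarantees require $N$ to grow with the horizon. We ask how small a fixed $N$ can be before the control variable makes the algorithm diverge. For arbitrary linear features and long epochs we find the exact mean-square threshold. In the tabular case we prove that, for every irreducible chain and every discount factor, the threshold is determined up to a logarithm by the first two moments of the discounted return time. The logarithm cannot be removed. A constant multiple of the same quantity suffices for all epoch lengths, with a universal step size. The proofs use excursion identities and a Lyapunov function adapted to uniform averaging.

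**Keywords:** Temporal Difference Learning, Variance Reduction, Mean-Square Stability, Return Times

## 1 Introduction

A fixed policy in a Markov decision process induces a transition matrix $P$ on a state space $\mathcal S$. We assume that $P$ is irreducible, that $2\le D=|\mathcal S|<\infty$, and that the discount factor is $\gamma\in(0,1)$. Let $\mu$ be the stationary distribution. The value function is approximated by $\psi(s)^\top\theta$, where $\psi:\mathcal S\to\mathbb R^d$. A transition $(s,s')$ with reward $r$ gives

$$A=\psi(s)\{\psi(s)-\gamma\psi(s')\}^\top,\qquad b=\psi(s)r, \tag{1}$$

and the target is $\theta_*=\bar A^{-1}\bar b$, where bars denote expectations. The *tabular case* is $\psi(s)=e_s$.

Horbach [4] studies the VRTD algorithm of [8] with a constant batch size $N$ and uniform averaging inside each epoch. The error bound in [4, Theorem 3] contracts only if $N>\|\bar A^{-1}\|^2\,\mathbb E\|A-\bar A\|^2$. Plain TD(0) needs no batch at all. This raises a question: **on a given problem, what batch size does VRTD need in order not to diverge?**

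Let $T_z^+$ be the return time to a state $z$, and let $\tau_z=\sum_{0\le i<T_z^+}\gamma^i$ be the discounted return time. In the tabular case the answer is governed by

$$\mathcal H_\gamma=\max_{z\in\mathcal S}\frac{\mathbb E_z\tau_z^2}{\mu_z(\mathbb E_z\tau_z)^2}. \tag{2}$$

This is a property of trajectories, although the algorithm sees only independent transitions. Our contributions are the following.

- **Exact threshold.** For any features there is an explicit number $N_*$ that separates stability from exponential growth of the mean squared error (MSE) when epochs are long (Theorem 1).
- **Two-sided characterization.** For every tabular problem, reversible or not, $\mathcal H_\gamma/\log(1/\mu_{\min})\lesssim N_*+1\lesssim\mathcal H_\gamma$ (Theorem 2). Both sides are attained. This is the main result.
- **All epoch lengths.** A batch of order $\mathcal H_\gamma$ gives a finite-time error bound for every epoch length $n\ge2$ (Theorem 3).
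- **Role of the horizon.** In the tabular case $N_*$ is at most twice the maximal hitting time, whatever $\gamma$ is. With features, including a constant function removes the horizon from the worst-case bound (Proposition 1, Corollary 1).

## 2 Literature review

The earlier batch-size conditions known to us are all sufficient conditions. Khamaru et al. [5] use order $(1-\gamma)^{-3}$ samples per epoch in the generative model. Li, Lan and Pananjady [8] use order $\varsigma^2/((1-\gamma)^2\lambda_{\min})$, where $\varsigma^2$ measures the multiplicative noise and $\lambda_{\min}$ is the least eigenvalue of the feature covariance. Horbach [4] removes their variance assumption and arrives at the condition quoted above.

Mustafin, Olshevsky and Paschalidis [11] obtain a universal step size. Their batches are proportional to $1/\lambda_{\min}(\bar A+\bar A^\top)$, grow geometrically, and depend on the current error. They build on gradient splitting [9], of which identity (3) below is a form. In the tabular case all of these conditions blow up as $\gamma\to1$.

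Deciding stability from the spectral radius of a second-moment operator is a standard method; see [10] for SGD. Our work lies in evaluating this radius for VRTD.

Passage times are classical measures of the sensitivity of a Markov chain [2]. Dai and Walter [3] use discounted excursions to estimate values. Peng [12] proves an additive hitting-time cost for TD run along a single trajectory. Kobeissi and Berthier [6] use a constant feature and a spectral gap to improve the horizon dependence of TD(0). These works do not concern the stability of a control variable.

## 3 Notations and definitions

Write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle x,y\rangle_C=x^\top Cy$, $\|x\|_C^2=\langle x,x\rangle_C$, and $\rho(\cdot)$ for the spectral radius. Put

$$M=\operatorname{diag}(\mu),\qquad \Sigma_\psi=\mathbb E\psi\psi^\top,\qquad \varepsilon=A\theta_*-b,\qquad \Sigma_\varepsilon=\mathbb E\varepsilon\varepsilon^\top,\qquad L_\mu=\log_2(1/\mu_{\min})\ge1.$$

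Let $(X_i)$ be the chain with matrix $P$, let $T_z=\min\{i\ge0:X_i=z\}$, and let $t_{\rm hit}=\max_{s,z}\mathbb E_sT_z$. For a function $f$ on $\mathcal S$ define

$$\mathcal E_s(f)=\mu_s\,\mathbb E_s\big(f(s)-\gamma f(X_1)\big)^2,\qquad \mathcal E(f)=\sum_s\mathcal E_s(f).$$

Expanding the square and using stationarity gives

$$\mathcal E(f)=2\langle f,(I-\gamma P)f\rangle_M-(1-\gamma^2)\|f\|_M^2. \tag{3}$$

Thus $\mathcal E(\psi^\top x)=\|x\|_B^2$, where $B=\bar A+\bar A^\top-(1-\gamma^2)\Sigma_\psi$. We also use the standard excursion identities (see [7])

$$\mathbb E_z\sum_{i<T_z^+}\mathbf 1\{X_i=s\}=\frac{\mu_s}{\mu_z},\qquad \mathbb P_\mu(T_z=i)=\mu_z\mathbb P_z(T_z^+>i). \tag{4}$$

## 4 Main results

### 4.1 Exact threshold for long epochs

We work under the sampling assumptions of [4].

**TD1.** Transitions are i.i.d., with $s\sim\mu$, $s'\sim P(s,\cdot)$ and bounded rewards.

**TD2.** $\Sigma_\psi\succ0$, and $\|\psi(s)\|\le1$ for all $s$.

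**Algorithm 1 (VRTD with a fixed batch).** The inputs are $\hat\theta_0$, a step size $\eta\in(0,1]$, a batch size $N$ and an epoch length $n$. For $k=1,2,\dots$:

1. Set $\theta_{k,0}=\hat\theta_{k-1}$. Let $\hat g$ be the average of $A\theta_{k,0}-b$ over $N$ fresh transitions.
2. For $t=1,\dots,n$, draw a fresh $A_t$ and set $\theta_{k,t}=\theta_{k,t-1}-\eta\{A_t(\theta_{k,t-1}-\theta_{k,0})+\hat g\}$.
3. Output $\hat\theta_k=n^{-1}\sum_{t=1}^n\theta_{k,t}$.

Introduce the commuting matrices

$$G=I-\eta\bar A,\qquad S_m=\eta\sum_{i=0}^{m-1}G^i,\qquad W=\frac1n\sum_{t=1}^nG^t,\qquad \bar R=\frac1n\sum_{m=1}^nS_m.$$

They satisfy $\bar AS_m=I-G^m$ and $\bar A\bar R=I-W$. By TD2, $\|\bar Ax\|^2\le\mathbb E\|Ax\|^2\le\|x\|_B^2$. Hence (3) gives

$$\|Gx\|^2\le\mathbb E\|(I-\eta A)x\|^2\le\|x\|^2-\eta(1-\eta)\|x\|_B^2-\eta(1-\gamma^2)\|x\|_{\Sigma_\psi}^2. \tag{5}$$

In particular, plain TD(0) is mean-square stable at every step size considered here.

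Let $y_t=\theta_{k,t}-\theta_{k,0}$ and $\Gamma_{i:t}=(I-\eta A_t)\cdots(I-\eta A_i)$, with empty products equal to $I$. Then

$$y_t=-\eta\sum_{i=1}^t\Gamma_{i+1:t}\,\hat g. \tag{6}$$

So $\hat\theta_k=\hat\theta_{k-1}-R_k\hat g$, where the random matrix $R_k$ is independent of the batch. The vectors $\xi_t=(A_t-\bar A)y_{t-1}$ are martingale differences, and $y_t=Gy_{t-1}-\eta\xi_t-\eta\hat g$. Summing this recursion gives

$$R_k\hat g=\bar R\hat g+\frac1n\sum_{t=1}^nS_{n-t+1}\xi_t. \tag{7}$$

Let $\hat A_k$ and $\hat\varepsilon_k$ be the batch averages. The error $x_k=\hat\theta_k-\theta_*$ obeys

$$x_k=\Phi_kx_{k-1}-R_k\hat\varepsilon_k,\qquad \Phi_k=I-R_k\hat A_k. \tag{8}$$

Put $\mathcal L(X)=\mathbb E\,\Phi_1X\Phi_1^\top$. We call the algorithm *stable* if $\rho(\mathcal L)<1$ and *unstable* if $\rho(\mathcal L)>1$.

A stable algorithm has bounded MSE. For an unstable one, the MSE has a positive exponential growth rate for all initial points outside a proper affine subspace. Indeed, two runs on the same data differ by $\Phi_k\cdots\Phi_1$ applied to their initial difference, and $\mathbb E\|\Phi_k\cdots\Phi_1\|_{\rm Frob}^2=\operatorname{Tr}\mathcal L^k(I)\ge\rho(\mathcal L)^k$.

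Define functions $h_z$, a nonnegative $D\times D$ matrix $F$, and a number $N_*$ by

$$h_z(s)=\psi(s)^\top\bar A^{-1}\psi(z),\qquad F_{sz}=\mathcal E_s(h_z),\qquad N_*=\rho(F)-1.$$

They depend on the features only through their span. The column sums of $F$ are $c_z=\mathcal E(h_z)$, so

$$\min_zc_z\le N_*+1\le c:=\max_zc_z. \tag{9}$$

**Theorem 1.** *Assume TD1 and TD2. For fixed $\eta\in(0,1]$ and $N$,*

$$\lim_{n\to\infty}\rho(\mathcal L)=N_*/N.$$

*Thus, for all sufficiently long epochs, Algorithm 1 is stable if $N>N_*$ and unstable if $N<N_*$.*

*Proof.* Treat $\hat g$ as a fixed vector. By (5) and (6), $\sup_t\mathbb E\|y_t\|^2<\infty$. Since $\|S_m\|\le2\|\bar A^{-1}\|$, the martingale term in (7) has second moment $O(1/n)$. Also $\|G\|<1$, so $W\to0$ and $\bar R\to\bar A^{-1}$. Hence $R_1\to\bar A^{-1}$ in $L^2$, and $\mathcal L\to\mathcal T/N$, where

$$\mathcal T(X)=\bar A^{-1}\,\mathbb E\big[(A-\bar A)X(A-\bar A)^\top\big]\bar A^{-\top}.$$

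A linear map that preserves a proper cone has its spectral radius as an eigenvalue [1, Chapter 1]. The map $\mathcal T$ preserves the positive semidefinite cone, so $\rho(\mathcal T+\mathrm{Id})=\rho(\mathcal T)+1$.

By (1), $\mathcal T+\mathrm{Id}$ is the composition of the maps

$$X\mapsto\Big(\mu_s\mathbb E_s\big[(\psi(s)-\gamma\psi(X_1))^\top X(\psi(s)-\gamma\psi(X_1))\big]\Big)_{s\in\mathcal S},\qquad v\mapsto\sum_zv_z\bar A^{-1}\psi(z)\psi(z)^\top\bar A^{-\top}.$$

Composing them in the other order gives $F$. The two compositions have the same nonzero eigenvalues, so $\rho(\mathcal T)=N_*$. Continuity of the spectral radius completes the proof. □

Put $\kappa=\max_s\psi(s)^\top\Sigma_\psi^{-1}\psi(s)$ and $\lambda_2=\max\{\langle f,Pf\rangle_M:\mu f=0,\ \|f\|_M=1\}<1$.

**Proposition 1.** *Assume TD1 and TD2.*

1. *$c\le\kappa/(1-\gamma^2)$.*
2. *If the span of the features contains the constants, then $N_*\le2\kappa/(1-\gamma\lambda_2)$.*
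3. *On every chain there are one-dimensional features, depending on $\gamma$, for which $\kappa\to1$ and $(1-\gamma^2)N_*\to1$ as $\gamma\to1$.*

*Proof.* Every $f$ in the span satisfies $\langle f,(I-\gamma P)h_z\rangle_M=f(z)$ and $|f(z)|\le\sqrt\kappa\|f\|_M$. By (3),

$$c_z\le2\sqrt\kappa\|h_z\|_M-(1-\gamma^2)\|h_z\|_M^2\le\kappa/(1-\gamma^2).$$

If the span contains the constants, taking $f=1$ gives $\mu h_z=1/(1-\gamma)$. The centred function $\tilde h_z=h_z-1/(1-\gamma)$ then satisfies $\langle\tilde h_z,(I-\gamma P)\tilde h_z\rangle_M=\tilde h_z(z)$. Therefore

$$c_z=1+\mathcal E(\tilde h_z)=1+2\tilde h_z(z)-(1-\gamma^2)\|\tilde h_z\|_M^2. \tag{10}$$

Moreover $(1-\gamma\lambda_2)\|\tilde h_z\|_M^2\le\tilde h_z(z)\le\sqrt\kappa\|\tilde h_z\|_M$. So $\tilde h_z(z)\le\kappa/(1-\gamma\lambda_2)$, which proves part 2.

For part 3, choose $f$ with $\mu f=0$ and $\langle f,(I-P)f\rangle_M=1$. Take $\psi=1+\sqrt{1-\gamma}\,f$; rescaling it to meet TD2 changes neither $\kappa$ nor $N_*$. Then $\bar A\sim2(1-\gamma)$ and $\mathbb EA^2\sim2(1-\gamma)$. In dimension one, $N_*+1=\mathbb EA^2/\bar A^2$. □

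### 4.2 Characterization by return times

From now on we consider the tabular case. Here $\bar A=M(I-\gamma P)$ and $h_z=\bar A^{-1}e_z$.

**Theorem 2.** *For every irreducible $P$ and every $\gamma\in(0,1)$,*

$$\frac{\mathcal H_\gamma}{1100\,L_\mu}\le N_*+1\le8\,\mathcal H_\gamma.$$

The upper bound comes from the column sums of $F$. The lower bound is harder, because the spectral radius of a general nonnegative matrix can be far below its largest column sum.

We need the chain killed outside a set $U\subseteq\mathcal S$. Let $\sigma_U=\min\{i\ge0:X_i\notin U\}$ and

$$h_z^U(s)=\mu_z^{-1}\,\mathbb E_s\sum_{i<\sigma_U}\gamma^i\mathbf 1\{X_i=z\}.$$

This function increases with $U$, is zero if $z\notin U$, and equals $h_z$ if $U=\mathcal S$. For $z\in U$ put

$$Y=\gamma^{T_z^+}\mathbf 1\{T_z^+<\sigma_U\},\qquad p_z(U)=\mathbb P_z(\sigma_U<T_z^+),\qquad \mathcal H_z(U)=\frac{\mathbb E_z(1-Y)^2}{\mu_z(\mathbb E_z(1-Y))^2}.$$

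Then $\mathcal H_\gamma=\max_z\mathcal H_z(\mathcal S)$. The strong Markov property gives

$$h_z^U(z)=\frac1{\mu_z\mathbb E_z(1-Y)}\le\frac1{\mu_zp_z(U)},\qquad h_z^U(s)\le\mathbb E_s[\gamma^{T_z}]\,h_z^U(z), \tag{11}$$

with equality in the last relation when $U=\mathcal S$. Lemmas 1–3, used below, are proved in Appendix A.1.

*Proof of Theorem 2.* Lemma 2 gives $\mathcal H_\gamma\le c\le8\mathcal H_\gamma$. With (9) this proves the upper bound. For the lower bound, fix any $\rho>\rho(F)$. It suffices to show that $c\le1100L_\mu\rho$.

The positive vector $w^\top=\mathbf 1^\top\sum_{k\ge0}(F/\rho)^k$ satisfies $w^\top F\le\rho w^\top$. In terms of the seminorm $|f|_w^2=\sum_sw_s\mathcal E_s(f)$, this says

$$|h_z|_w^2\le\rho\,w_z\qquad\text{for all }z. \tag{12}$$

Jensen's inequality also gives $\rho>F_{zz}\ge1/\mu_z$.

*Step 1: a dichotomy.* Let $U_u=\{s:w_s>w_u/4\}$. Lemma 3 for $U_u\subseteq\mathcal S$, together with (12), gives $|h_u^{U_u}|_w\le\frac32\sqrt{\rho w_u}$. By Lemma 1,

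$$\mathcal H_u(U_u)\le\sum_{s\in U_u}\mathcal E_s(h_u^{U_u})\le\frac4{w_u}|h_u^{U_u}|_w^2\le9\rho.$$

Take $Y$ for the pair $(u,U_u)$. Let $V$ be the set of states $u$ with $p_u(U_u)\ge\frac12\mathbb E_u(1-Y)$.

If $u\in V$, then $\mathbb E_u(1-Y)^2\ge p_u(U_u)\ge\frac12\mathbb E_u(1-Y)$. Hence $h_u^{U_u}(u)\le2\mathcal H_u(U_u)$.

If $u\notin V$, use $0\le\gamma^{T_u^+}-Y\le\mathbf 1\{\sigma_{U_u}<T_u^+\}$. Replacing $Y$ by $\gamma^{T_u^+}$ at most halves the mean of $1-Y$ and does not increase its second moment. Hence $\mathcal H_u(\mathcal S)\le4\mathcal H_u(U_u)$. With Lemma 2 we obtain

$$h_u^{U_u}(u)\le18\rho\quad(u\in V),\qquad\qquad c_u\le288\rho\quad(u\notin V). \tag{13}$$

If $V$ is empty, we are done. Otherwise fix $z\in V$ maximizing $h_z^V(z)$, and call the maximum $\bar h$.

*Step 2: states of very small weight are hard to reach.* Among the values $w_s\le w_z$, let $w_*$ be the largest for which $U=\{w\ge w_*\}$ satisfies

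$$p:=p_z(U)<\frac1{2\rho\mu_z}.$$

Such a value exists because $p_z(\mathcal S)=0$. Note that $p<1/2$. By maximality, the set $U'=\{w>w_*\}$ either omits $z$ or has $p_z(U')\ge1/(2\rho\mu_z)$. In both cases

$$h_z^{U'}(z)\le2\rho. \tag{14}$$

Suppose $w_u\le\mu_{\min}^2w_*/8$. Then $u\notin U$, so $h_u=\gamma Ph_u$ on $U$. Let $\vartheta=T_z^+\wedge\sigma_U$ and $Z=h_u(z)-\gamma^\vartheta h_u(X_\vartheta)$. Optional stopping gives $\mathbb E_zZ=0$. Lemma 1 and (12) give $\mu_z\mathbb E_zZ^2\le\rho\mu_{\min}^2/8$. On the event $\{T_z^+<\sigma_U\}$ we have $Z\ge(1-\gamma)h_u(z)$. Therefore

$$\tfrac12(1-\gamma)h_u(z)\le\mathbb E_z[Z;T_z^+<\sigma_U]=-\mathbb E_z[Z;\sigma_U<T_z^+]\le\sqrt{p\,\mathbb E_zZ^2}\le\tfrac14.$$

Since $h_u(u)=\max h_u\ge\mu h_u=1/(1-\gamma)$, relation (11) yields $\mathbb E_z\gamma^{T_u}\le1/2$. If in addition $u\in V$, another use of (11) gives

$$h_u^V(z)\le\bar h/2. \tag{15}$$

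*Step 3: summing over levels.* Put $\alpha_j=\max\{h_u^V(z):u\in V,\ w_u\le4^{-j}w_*\}$, with $\max\emptyset=0$. Apply Lemma 3 to $V\cap U'\subseteq V$ and to $V\cap U_u\subseteq V$. By (14) and (13) respectively,

$$\bar h\le2\rho+\alpha_0,\qquad \alpha_j\le18\rho+\alpha_{j+1}.$$

For $J=\lceil\log_4(8/\mu_{\min}^2)\rceil\le L_\mu+5/2$, inequality (15) gives $\alpha_J\le\bar h/2$. Hence $\bar h\le(4+36J)\rho\le130L_\mu\rho$.

Finally, let $u\in V$. Lemma 3 for $V\subseteq\mathcal S$ and (13) give $\sqrt{c_u}\le\sqrt{2\bar h}+\sqrt{288\rho}$. Thus $c\le4\bar h+576\rho\le1100L_\mu\rho$. □

**Corollary 1.** *For every $\gamma$ we have $N_*\le2t_{\rm hit}$ and $\mathcal H_\gamma\le1+2t_{\rm hit}$. If $1/(1-\gamma)\ge8t_{\rm hit}$, then $\mathcal H_\gamma\ge t_{\rm hit}/2$. If $\mathbb E_\mu T_z$ does not depend on $z$, then $N_*\to2\,\mathbb E_\mu T_z$ as $\gamma\to1$, which is twice Kemeny's constant.*

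*Proof.* The function $m_z(s)=\mathbb E_sT_z$ solves $(I-P)m_z=\mathbf 1-e_z/\mu_z$. Hence

$$\tilde h_z=\Pi m_z-m_z,\qquad \Pi=(1-\gamma)P(I-\gamma P)^{-1}. \tag{16}$$

The matrix $\Pi$ is stochastic, and its rows tend to $\mu$ as $\gamma\to1$. By (10), $c_z\le1+2t_{\rm hit}$ and $c_z\to1+2\mathbb E_\mu T_z$. The first and last claims follow from (9) and Lemma 2.

For the second claim, use $\mathbb E_z\tau_z\le1/\mu_z$, the bound $\tau_z^2\ge\sum_{i<T_z^+}(2i+1)\gamma^{2i}$, and (4). They give

$$\mathcal H_\gamma\ge2\,\mathbb E_\mu[T_z\gamma^{2T_z}]\ge2\,\mathbb E_\mu T_z-4(1-\gamma)\,\mathbb E_\mu T_z^2.$$

The Markov property gives $\mathbb E_\mu T_z^2\le2t_{\rm hit}\mathbb E_\mu T_z$, so $\mathcal H_\gamma\ge\mathbb E_\mu T_z$. Every irreducible chain satisfies $t_{\rm hit}\le2\max_z\mathbb E_\mu T_z$ [7, Chapter 10]. □

### 4.3 Bounds for every epoch length

Theorem 1 leaves open whether epochs of intermediate length need a much larger batch. The next theorem shows that order $\mathcal H_\gamma$ is always enough. Put

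$$a=(1-\gamma)\mu_{\min},\qquad \omega=\frac2{2+\eta an},\qquad q=\frac{1+\omega}2,\qquad \Lambda=\max_z\|h_z\|_M^2.$$

**Theorem 3.** *Assume TD1 in the tabular case. Let $\eta\le2^{-7}$ and $N\ge2^{14}\mathcal H_\gamma$. Then for every $n\ge2$ Algorithm 1 is stable, and for every $K\ge1$*

$$\mathbb E\|\hat\theta_K-\theta_*\|_M^2\le\frac{100\,\Lambda\,q^K}{1-q}\|\hat\theta_0-\theta_*\|^2+\frac{2^{12}\Lambda\operatorname{Tr}\Sigma_\varepsilon}{N}.$$

*Proof.* The matrix $G$ is entrywise nonnegative, and its row and column sums are at most $1-\eta a$. So the norm of $W$, in both $\ell_1$ and $\ell_2$, is at most

$$\frac1n\sum_{t=1}^n(1-\eta a)^t\le\frac{1-e^{-\eta an}}{\eta an}\le\omega.$$

Define the quadratic forms

$$\ell(x)=\|\bar Ax\|^2+\frac{\|x\|_B^2}{10c}+\frac{\|x\|_M^2}{10\Lambda},\qquad \mathcal V(x)=\sum_{k\ge0}q^{-k}\ell(W^kx).$$

Since $c,\Lambda\ge1$ and $\|x\|_B^2\le4\|x\|^2$, we have $\ell(x)\le5\|x\|^2$. Hence $\mathcal V(x)\le5\|x\|^2/(1-q)$. Also $\mathcal V(Wx)=q(\mathcal V(x)-\ell(x))$. The key estimate is Lemma 5 of Appendix A.2:

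$$\mathcal V(S_me_z)\le50\qquad(z\in\mathcal S,\ 1\le m\le n). \tag{17}$$

By convexity it also holds with $\bar R$ in place of $S_m$.

Condition on $x_{k-1}=x$. The vector $\hat g$ is an average of $N$ copies of $\delta e_s$, where $\delta=x(s)-\gamma x(s')+\delta_*$ and $\varepsilon=\delta_*e_s$. By (7),

$$x_k=Wx-\bar R(\hat g-\bar Ax)-\frac1n\sum_{t=1}^nS_{n-t+1}\xi_t.$$

The noise terms are centred and mutually orthogonal. Each $A_ty_{t-1}$ is a multiple of a coordinate vector. Bounding variances by second moments and applying (17), we get

$$\mathbb E\mathcal V(x_k)\le\mathcal V(Wx)+\frac{50\,\mathbb E\delta^2}N+\frac{50}{n^2}\sum_{t=1}^n\mathbb E\|y_{t-1}\|_B^2.$$

By (6), the Cauchy–Schwarz inequality, and telescoping in (5),

$$\mathbb E\|y_t\|_B^2\le\eta^2t\sum_{i=0}^{t-1}\mathbb E\|\Gamma_{1:i}\hat g\|_B^2\le\frac{\eta t}{1-\eta}\,\mathbb E\|\hat g\|^2.$$

Here $\mathbb E\|\hat g\|^2\le\|\bar Ax\|^2+\mathbb E\delta^2/N$. With $\beta=\eta/(2-2\eta)\le1/254$, this gives

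$$\mathbb E\mathcal V(x_k)\le q\mathcal V(x)-q\ell(x)+\frac{50(1+\beta)}N\mathbb E\delta^2+50\beta\|\bar Ax\|^2. \tag{18}$$

Lemma 2 gives $N\ge2048c$. Hence $50(1+\beta)/N\le1/(40c)$. Also $50\beta\le1/4$ and $q\ge1/2$.

Now split $x_k=x_k^{\rm tr}+x_k^{\rm fl}$, where $x_k^{\rm tr}=\Phi_k\cdots\Phi_1x_0$ and $x_k^{\rm fl}$ solves (8) from zero.

For the transient part, (18) holds with $\mathbb E\delta^2=\|x\|_B^2$. So $\mathbb E\mathcal V(x_K^{\rm tr})\le q^K\mathcal V(x_0)$, which proves stability.

The fluctuation part has mean zero, because $R_k$ is independent of $\hat\varepsilon_k$. Hence, after averaging over the past, $\mathbb E\delta^2=\mathbb E\|x_{k-1}^{\rm fl}\|_B^2+\operatorname{Tr}\Sigma_\varepsilon$. Then (18) gives

$$\mathbb E\mathcal V(x_k^{\rm fl})\le\mathbb E\mathcal V(x_{k-1}^{\rm fl})-\tfrac14\mathbb E\ell(x_{k-1}^{\rm fl})+51\operatorname{Tr}\Sigma_\varepsilon/N.$$

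Thus all Cesàro means of $\mathbb E\ell(x_k^{\rm fl})$ are at most $204\operatorname{Tr}\Sigma_\varepsilon/N$. This sequence is nondecreasing, because $\operatorname{Cov}(x_k^{\rm fl})=\sum_{i<k}\mathcal L^i(\operatorname{Cov}x_1^{\rm fl})$. So each term obeys the same bound.

Finally, $\|x\|_M^2\le10\Lambda\ell(x)\le10\Lambda\mathcal V(x)$, and combining the two parts costs a factor of 2. □

The local minimax risk for $N$ transitions is asymptotically $N^{-1}\sum_z(\Sigma_\varepsilon)_{zz}\|h_z\|_M^2$ [8, Proposition 1]. By (16),

$$1\le(1-\gamma)^2\|h_z\|_M^2\le1+(1-\gamma)t_{\rm hit}.$$

So the stochastic term of Theorem 3 matches this risk up to a constant whenever $1/(1-\gamma)\ge t_{\rm hit}$. It also matches on vertex-transitive chains, for every $\gamma$. The inner steps cost additional samples, and their total number still depends on the horizon through $q$.

### 4.4 Examples

**Random walks on abelian groups.** All $c_z$ are equal, so $N_*+1=c\ge\mathcal H_\gamma$. The upper bound of Theorem 2 is therefore attained up to a constant. The matrix $P$ is normal, with eigenvalues $\lambda_j$. Evaluating $c=D^{-1}\operatorname{Tr}(\bar A^{-\top}B\bar A^{-1})$ gives

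$$N_*=D-1+\gamma^2\sum_j\frac{1-|\lambda_j|^2}{|1-\gamma\lambda_j|^2}. \tag{19}$$

Consider simple random walk on a torus of side $L$ and fixed dimension. Index the frequencies by $j$ with coordinates in $(-L/2,L/2]$, so that $1-\lambda_j\asymp|j|^2/L^2$. Let $H=1/(1-\gamma)\ge2$ and $H'=\min\{H,L^2\}$. Summing (19) gives the following orders.

| Dimension | Condition in [4] | Condition in [8] | Scale in [11] | Threshold $N_*$ |
|---|---|---|---|---|
| 1 | $D^2H^2$ | $DH^2$ | $DH$ | $D\sqrt{H'}$ |
| 2 | $D^2H^2$ | $DH^2$ | $DH$ | $D\log H'$ |
| 3 or more | $D^2H^2$ | $DH^2$ | $DH$ | $D$ |

**The two-state experiment of [4].** The chain switches state with probability $(1-\gamma)/\gamma$, and the features span all functions. Formula (19) gives $N_*=(5-\gamma)/(9(1-\gamma))$. For $\gamma=0.999$, normalized features and long epochs, $N=445$ is stable and $N=444$ is unstable.

**The logarithm in Theorem 2 is necessary.** On $\{0,\dots,L\}$ put $\epsilon=4^{-L}$, $\mu_s=2\epsilon$ for $s\ge1$, and $\mu_0=1-2L\epsilon\ge1/2$. The chain moves to each neighbour with probability $\epsilon/\mu_s$ and otherwise stays. Then $L_\mu=2L-1$, and

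$$\mathbb E_sT_{s+1}=\frac{\mu\{0,\dots,s\}}\epsilon\in\Big[\frac1{2\epsilon},\frac1\epsilon\Big],\qquad \mathbb E_{s+1}T_s=\frac{\mu\{s+1,\dots,L\}}\epsilon\le2L.$$

In particular $t_{\rm hit}\ge L/(2\epsilon)$. By (16), as $\gamma\to1$,

$$F_{sz}\to\frac{\mathbf 1\{s=z\}}{\mu_z}+\mu_s\operatorname{Var}_s\big(m_z(X_1)\big).$$

This limit is at most $3/\epsilon$ for $s\le z$, and at most $8\epsilon L^2$ for $s>z$. So the limiting weighted column sums satisfy

$$\sum_s2^{s-z}F_{sz}\le6/\epsilon+16\cdot2^L\epsilon L^2\le8/\epsilon.$$

Hence $\lim_{\gamma\to1}(N_*+1)\le16t_{\rm hit}/L$. By Corollary 1, $N_*+1\le64\,\mathcal H_\gamma/L_\mu$ for all $\gamma$ close enough to 1.

## 5 Conclusion

A control variable estimated from too small a batch makes VRTD diverge in mean square on problems where TD(0) is stable. For long epochs the critical batch size is exactly $\rho(F)-1$. For tabular problems it is $\mathcal H_\gamma$ up to a logarithm that cannot be removed, and a constant multiple of $\mathcal H_\gamma$ is enough for every epoch length.

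The constants are not optimized. Theorems 2 and 3 are tabular; for general features we prove the exact long-epoch threshold and the bounds of Proposition 1. Almost sure stability and Markovian sampling are not treated.

## A Technical proofs

### A.1 Excursions and killed chains

**Lemma 1.** *Let $z\in U$ and $\vartheta=T_z^+\wedge\sigma_U$. Suppose $f=\gamma Pf$ on $U\setminus\{z\}$, and put $\Delta_i=f(X_i)-\gamma f(X_{i+1})$. Then*

$$\mu_z\mathbb E_z\big(f(z)-\gamma^\vartheta f(X_\vartheta)\big)^2=\mu_z\mathbb E_z\sum_{i<\vartheta}\gamma^{2i}\Delta_i^2\le\sum_{s\in U}\mathcal E_s(f).$$

*In particular, $\mathcal H_z(U)\le\sum_{s\in U}\mathcal E_s(h_z^U)$.*

*Proof.* We have $f(z)-\gamma^\vartheta f(X_\vartheta)=\sum_{i<\vartheta}\gamma^i\Delta_i$. The terms with $i\ge1$ are martingale differences, so all cross terms vanish. The inequality follows from (4). For $f=h_z^U$, the variable being squared is $h_z^U(z)(1-Y)$. □

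**Lemma 2.** *For every $z$, $\ \mathcal H_z(\mathcal S)\le c_z\le8\mathcal H_z(\mathcal S)$.*

*Proof.* The first inequality is contained in Lemma 1. For the second, write $T=T_z^+$ and take $f=h_z/h_z(z)$, which has values in $[0,1]$. By (4) and (11),

$$c_z=\mu_zh_z(z)^2\,\mathbb E_z\sum_{i<T}\Delta_i^2,\qquad \mathcal H_z(\mathcal S)=\mu_zh_z(z)^2\,\mathbb E_z(1-\gamma^T)^2.$$

Let $m$ be the least integer with $\gamma^m<1/2$. By the identity in Lemma 1, the terms with $i<m$ contribute at most $4\mathbb E_z(1-\gamma^T)^2$ to the expected sum.

For $s\ne z$ we have $f(s)=\gamma Pf(s)$, so

$$\mathbb E_s\Delta_0^2=\gamma^2P(f^2)(s)-f(s)^2\le P(f^2)(s)-f(s)^2.$$

By telescoping, the terms with $m\le i<T$ contribute at most $\mathbb P_z(T>m)\le4\mathbb E_z(1-\gamma^T)^2$. □

**Lemma 3.** *Let $V\subseteq U$ and $z\in U$. There are $\pi_u\ge0$ with $\sum_u\pi_u\le1$ such that*

$$h_z^U=h_z^V+\sum_{u\in U\setminus V}\pi_uh_u^U.$$

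*Moreover, $\mathcal E(h_z^V)\le2h_z^V(z)$.*

*Proof.* If $z\notin V$, take $\pi=e_z$. Otherwise $\bar Ah_z^V=e_z-\pi$, where $\pi$ vanishes on $V$ and $\pi_u=\gamma\mu_u(Ph_z^V)(u)\ge0$ off $V$. Summing the coordinates gives $1-\sum_u\pi_u=(1-\gamma)\mu h_z^V\ge0$.

Both sides of the claimed identity vanish off $U$ and solve $\bar Af=e_z$ on $U$. This system has a unique solution because $\gamma<1$. Finally, (3) gives $\mathcal E(h_z^V)\le2(h_z^V)^\top(e_z-\pi)=2h_z^V(z)$. □

### A.2 The Lyapunov function

Throughout this subsection $\eta\le2^{-7}$ and $n\ge2$. Put $B'=B-\eta\bar A^\top\bar A$, so that $B'\succeq(1-\eta)B\succ0$. Define

$$Q=\eta\sum_{i\ge0}(G^i)^\top B'G^i.$$

Then $Q-G^\top QG=\eta B'$, so $G$ is a contraction for $\|\cdot\|_Q$.

**Lemma 4.** *All entries of $Q\bar A^{-1}$ lie in $[-3c/2,\,c/2]$. Consequently, $\eta n\|W\nu\|_Q^2\le2c\|\nu\|_1^2$ for every vector $\nu\ge0$.*

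*Proof.* Since $I-G^\top G=\eta B'+\eta(1-\gamma^2)M$, we have

$$Q=I-\eta(1-\gamma^2)\sum_{i\ge0}(G^i)^\top MG^i.$$

So $0\prec Q\preceq I$, and the off-diagonal entries of $Q$ are nonpositive. The matrix $\bar A^\top Q+Q\bar A=B'+\eta\bar A^\top Q\bar A$ therefore lies between $0$ and $B$. Evaluating it on $h_z$ and $h_u$ gives

$$0\le e_z^\top Qh_z\le c/2,\qquad |e_z^\top Qh_u+e_u^\top Qh_z|\le c. \tag{20}$$

Let $\alpha=h_u(z)/h_z(z)$. Splitting the path into excursions from $z$ and using (4) shows that $\alpha\le1$. The strong Markov property gives $h_u(s)\ge\mathbb E_s[\gamma^{T_z}]h_u(z)=\alpha h_z(s)$. Thus $h_u-\alpha h_z$ is nonnegative and vanishes at $z$. The sign pattern of $Q$ now yields

$$e_z^\top Qh_u\le\alpha\,e_z^\top Qh_z\le c/2.$$

Exchanging $z$ and $u$ and using (20) gives the lower bound $-3c/2$.

For the last claim, write $\eta n\|W\nu\|_Q^2=(W\nu)^\top Q\bar A^{-1}(G\nu-G^{n+1}\nu)$. The vectors $W\nu$, $G\nu$ and $G^{n+1}\nu$ are nonnegative, with $\ell_1$-norm at most $\|\nu\|_1$. □

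**Lemma 5.** *For all $z$ and $1\le m\le n$, $\ \mathcal V(S_me_z)\le50$.*

*Proof.* Suppose that numbers or vectors $v_k$ satisfy $|v_k|\le C\omega^k$ in some norm. Summation by parts and $q-\omega=1-q$ give

$$\Big|\sum_{k\ge0}q^{-k}(v_k-v_{k+1})\Big|=\Big|v_0+(1-q)\sum_{k\ge1}q^{-k}v_k\Big|\le2C. \tag{21}$$

Put $\nu_k=W^ke_z$, so that $\nu_k\ge0$ and $\|\nu_k\|_1\le\omega^k$. We bound the three parts of $\mathcal V(S_me_z)$ separately.

*First part.* By Lemma 6 of Appendix B, $\|\bar AS_m\nu_k\|^2\le16(\|\nu_k\|^2-\|\nu_{k+1}\|^2)$. So (21) gives $\sum_kq^{-k}\|\bar AS_m\nu_k\|^2\le32$.

*Second part.* The triangle inequality gives $\|\bar A^{-1}x\|_B\le\sqrt c\,\|x\|_1$, so $\|S_m\nu_0\|_B^2\le4c$. For $k\ge1$, use the Cauchy–Schwarz inequality and then Lemma 6 in the norm $\|\cdot\|_Q$:

$$(1-\eta)\|S_m\nu_k\|_B^2\le\eta^2m\sum_{i<m}\|G^i\nu_k\|_{B'}^2=\eta m\big(\|\nu_k\|_Q^2-\|G^m\nu_k\|_Q^2\big)\le16\eta n\big(\|\nu_k\|_Q^2-\|\nu_{k+1}\|_Q^2\big).$$

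By Lemma 4, $v_k=\eta n\|\nu_{k+1}\|_Q^2\le2c\,\omega^k$. So (21) gives

$$\sum_kq^{-k}\|S_m\nu_k\|_B^2\le4c+\frac{64c}{q(1-\eta)}\le134c.$$

*Third part.* For $i<n$, the coefficient of $G^i$ is $\eta(1-i/n)$ in $\bar R$, and at least $\eta i/(2n)$ in $\bar RW$. Hence $0\le S_m\le\bar R+2\bar RW$ entrywise. Apply (21) to $v_k=\bar A^{-1}\nu_k$, for which $\|v_k\|_M\le\sqrt\Lambda\,\omega^k$ and $v_k-v_{k+1}=\bar R\nu_k$. Since all vectors involved are nonnegative,

$$\sum_kq^{-k}\|S_m\nu_k\|_M^2\le\Big\|\sum_kq^{-k}S_m\nu_k\Big\|_M^2\le9\Big\|\sum_kq^{-k}\bar R\nu_k\Big\|_M^2\le36\Lambda.$$

Altogether, $\mathcal V(S_me_z)\le32+13.4+3.6<50$. □

## B Auxiliary results

**Lemma 6.** *Let $G$ be a contraction for an inner-product norm $|\cdot|$. Let $n\ge2$ and $W=n^{-1}\sum_{t=1}^nG^t$. Then for $1\le m\le n$,*

$$|x-G^mx|^2+\big(|x|^2-|G^mx|^2\big)\le16\big(|x|^2-|Wx|^2\big).$$

*Proof.* Let $p(\lambda)=n^{-1}\sum_{t=1}^n\lambda^t$. We first show that

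$$|1-\lambda^m|^2\le16(1-|p(\lambda)|^2)\qquad\text{whenever }|\lambda|=1. \tag{22}$$

By symmetry, take $\lambda=e^{2\mathrm i\phi}$ with $0\le\phi\le\pi/2$. If $n\phi\le\pi/2$, concavity of the sine gives

$$1-|p(\lambda)|^2=\frac4{n^2}\sum_{j=1}^{n-1}(n-j)\sin^2j\phi\ge\frac{n^2-1}{3n^2}\sin^2n\phi\ge\frac14\sin^2m\phi,$$

which is (22). Otherwise $|p(\lambda)|\le1/(n\sin(\pi/2n))\le1/\sqrt2$, and (22) is immediate.

By the Sz.-Nagy dilation theorem [13], there is a unitary $\mathsf U$ on a larger Hilbert space such that, for all $j\ge0$, $G^jx$ is the orthogonal projection of $\mathsf U^jx$ onto the original space. The left side of the lemma equals $2|x|^2-2\langle x,G^mx\rangle=|x-\mathsf U^mx|^2$. By (22) and the spectral theorem, this is at most $16(|x|^2-|p(\mathsf U)x|^2)$. Finally $|Wx|\le|p(\mathsf U)x|$, because $Wx$ is the projection of $p(\mathsf U)x$. □
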